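\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\calM}{\mathcal M}
\newcommand{\calT}{\mathcal T}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Aup}{\mathcal A_{\Up}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\run}{\mathrm{run}}

\title{Learnability of Sequential Transducers Is Equivalent to
Boundedness of Independent Systems of Word Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In graybox learning of a subsequential transducer, the student knows a
regular language that contains the domain of the target. If some
transducer with $n$ states is correct on that language, then $n$
equivalence queries are known to suffice. We ask whether the total
number of queries can also be bounded in terms of $n$ and the input
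alphabet alone. We show that it can if and only if the size of
independent systems of word equations is bounded in terms of the number
of unknowns, which is a long-standing open problem. The same condition
characterizes the distribution-free PAC learnability of $n$-state
transducers, and even of word morphisms. We also settle two neighbouring
cases unconditionally. If the input can be read back from the output
without delay, the bound exists, and a polynomial number of prediction
mistakes suffices. If output letters may cancel, no bound exists, and
the optimal number of queries is logarithmic in the input length.
\end{abstract}

\section{Introduction}

In Angluin's model of active learning~\cite{Angluin}, a student
reconstructs a machine by asking membership and equivalence queries.
Subsequential transducers can be learned in this way, at a cost that
depends on the canonical transducer of the target~\cite{Vilar}. That
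transducer has to recognize the domain, so it can be large even when the
transformation is simple.

Berthon, Boiret, P\'erez and Raskin~\cite{BBPR} therefore give the
student a regular upper bound $\Up$ on the domain. Their algorithm asks
at most $n$ equivalence queries, where $n$ is the number of states of a
smallest transducer that is correct on $\Up$. This guarantee involves
neither $\Up$ nor the length of any word. They leave the number of
membership queries open.

We ask whether a guarantee of the same kind can cover all queries. For
automata and Mealy machines over fixed alphabets it can, because there
are finitely many machines with $n$ states. There are infinitely many
transducers even with one state, and on a restricted domain the student
may never see where the output of one transition ends and the next one
begins. The same difficulty arises in a basic statistical question: does
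a number of random examples that depends only on $n$, the alphabets and
the accuracy suffice to learn an $n$-state transducer, under every
distribution? We show that both questions are equivalent to the
boundedness problem for independent systems of word equations.

\subsubsection*{Related work.}
Learning from restricted observations has been studied for
automata~\cite{LeuckerNeider}, for compositions of Mealy
machines~\cite{AbelReineke}, and recently for separating
automata~\cite{Laumen}. Aristote~\cite{Aristote} learns transducers
whose outputs may commute or cancel, without side information.

A system of word equations is independent if none of its equations
follows from the others. Culik and Karhum\"aki~\cite{CK} showed that
the finiteness of such systems is tied to Ehrenfeucht's conjecture on
test sets. Albert and Lawrence~\cite{AL} and Guba~\cite{Guba} proved
that conjecture, so every independent system is finite. Whether its size
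is bounded by a function of the number $k$ of unknowns is a central open
problem of combinatorics on words; see~\cite{NS}. Systems of size
$\Theta(k^4)$ are constructed in~\cite{KP}. For $k=3$ the maximum size
is at most $18$~\cite{NS} and at least $4$~\cite{Hamai}. To our
knowledge no upper bound is known for any $k\geq4$.

Small test sets make learning easy, and our upper bound adapts the
translation between test sets and equations of~\cite{CK}. The converse
is not a general fact. An answer is a whole word, and one answer may
reveal the target even when test sets are huge. Indeed, with infinitely
many labels a class can be learnable although some consistent learners
fail on it~\cite{DSBS}. A lower bound against all learners needs more,
such as a large shattered set in the sense of
Natarajan~\cite{Natarajan}.

\subsubsection*{Contributions.}
Our main result is the equivalence announced above
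(Theorem~\ref{thm:main}). Its new ingredient is Lemma~\ref{lem:table}.
It turns any independent system into a family of morphisms, over one
additional letter, that realizes every Boolean table using the same two
output words throughout. An answer then carries only one bit. As a
result, a bound on the number of queries or examples for any learner,
whatever its hypotheses and running time, yields a bound on independent
systems. Conversely, Algorithm~\ref{alg} keeps the guarantee
of~\cite{BBPR}, and makes a bounded number of queries for all $n$ and
all alphabets if any algorithm does.

We do not decide whether independent systems are bounded. We do answer
the learning question for one smaller and one larger class. For
instantaneous transducers the answer is positive, with a polynomial
mistake bound (Theorem~\ref{thm:inst}). For outputs in a free group it
is negative, and we determine how the cost grows with the input length
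(Theorem~\ref{thm:group}). Full proofs are in the appendix.

\section{Preliminaries}

Let $\Sigma$ and $\Gamma$ be finite input and output alphabets, and let
$s=|\Sigma|$. Logarithms are in base two. A \emph{(subsequential)
transducer} $\calM$ is a partial deterministic automaton over $\Sigma$
with a word of $\Gamma^*$ attached to the initial state, to each
transition, and to each final state. If $x$ is accepted, then
$\sem\calM(x)$ is the concatenation of the words along its run.
Otherwise $\sem\calM(x)=\bot$. We write $\calT_n$ for the set of
functions $\sem\calM$ where $\calM$ has at most $n$ states. Every
morphism $\Sigma^*\to\Gamma^*$ belongs to $\calT_1$.

\paragraph{Skeletons.}
The \emph{skeleton} of a transducer is its underlying automaton. Its
\emph{edges} are an initial edge $\iota$, the transitions, and one final
edge leaving each final state. If a skeleton $\alpha$ accepts $x$, then
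$\run_\alpha(x)$ is the corresponding word of $|x|+2$ edges. A
transducer is thus a skeleton with a \emph{labelling}, that is, a
morphism $g$ from words of edges to $\Gamma^*$, and its output is
$g(\run_\alpha(x))$. We allow useless states. Then $\calT_n$ is
described by $K$ skeletons with at most $\kappa$ edges each, where
\[
 \kappa=n(s+1)+1,\qquad K=2^n(n+1)^{ns}\leq(n+1)^\kappa .
\]

\paragraph{Active learning with side information.}
We use the model of~\cite{BBPR}. The student is given a deterministic
automaton $\Aup$ for a language $\Up$. A \emph{target of size at most
$n$} is the restriction $\tau$ to $\Up$ of a function in $\calT_n$. A
membership query on $x\in\Up$ returns $\tau(x)$. An equivalence query on
$\calM$ either confirms that $\sem\calM_{|\Up}=\tau$ or returns a word
of $\Up$ on which they differ. The student must output a transducer
$\calM$ with $\sem\calM_{|\Up}=\tau$.

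Let $Q(n,s)$ be the least $q$ such that, for every $\Gamma$ and every
regular $\Up$, some deterministic student learns all targets of size at
most $n$ with at most $q$ queries in total. We put $Q(n,s)=\infty$ if
there is no such $q$. The student may know $n$, take any amount of time,
and propose transducers of any size.

\paragraph{Learning from examples.}
A class of functions is \emph{PAC learnable} if for every $\eta>0$ there
are a sample size $m$ and a learner with the following property. For
every $f$ in the class and every distribution on $\Sigma^*$, after $m$
independent examples $(x,f(x))$ the learner predicts $f$ on a fresh
input with expected error at most $\eta$. By Markov's inequality this is
the usual statistical notion. The size $m$ may not depend on the
distribution or on lengths of words.

In \emph{online prediction}, an adversary presents inputs one at a time.
The learner predicts each output and is then shown the correct one. We
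count its mistakes. A deterministic predictor with at most $\mu$
mistakes gives a student with at most $2\mu+1$ queries on any finite
$\Up$. Indeed, its current predictions on $\Up$ form a tree-shaped
transducer, and a counterexample followed by one membership query
supplies a mistake.

\paragraph{Word equations.}
An \emph{equation} over a finite set $\Xi$ of unknowns is a pair
$u=v$ of words of $\Xi^*$. A morphism $h$ from $\Xi^*$ to a free monoid
satisfies it if $h(u)=h(v)$. A system $(u_i=v_i)_i$ is
\emph{independent} if for each $j$ there is a \emph{witness} $h_j$ that
satisfies every equation except the $j$th. Composing with an injective
morphism, we may assume that witnesses map to $\{0,1\}^*$. Let
$\IS(k)\in\mathbb N\cup\{\infty\}$ be the supremum of the sizes of
independent systems over $k$ unknowns.

\section{Learning transducers with a bounded number of queries}

\begin{theorem}\label{thm:main}
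The following statements are equivalent.
\begin{enumerate}
\item $\IS(k)$ is finite for every $k$.
\item Some algorithm, given $\Aup$, learns every target of size at most
$n$ with at most $n$ equivalence queries and a number of membership
queries bounded by a function of $n$ and $s$.
\item $Q(1,s)$ is finite for every $s$.
\item $Q(n,2)$ is finite for every $n$.
\item $\calT_n$ is PAC learnable for all $n$, $\Sigma$ and $\Gamma$.
\item The morphisms $\Sigma^*\to\{0,1\}^*$ are PAC learnable for every
$\Sigma$.
\end{enumerate}
\end{theorem}

This section contains the upper bounds, and the next one the lower
bounds.

\paragraph{Test sets.}
A set $T\subseteq\Up$ is an \emph{$n$-test set} if any two functions of
$\calT_n$ that agree on $T$ agree on $\Up$. A finite set $X$ is
\emph{$n$-irredundant} if, for each $x\in X$, two functions of $\calT_n$
differ on $x$ and agree on $X\setminus\{x\}$. Once two skeletons are
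fixed, agreement on a word is an equation whose unknowns are their
edges. This gives the following bound.

\begin{lemma}\label{lem:irr}
An $n$-irredundant set has at most $K^2\,\IS(2\kappa)$ elements.
\end{lemma}

\paragraph{Learning algorithm.}
Algorithm~\ref{alg} does not know $n$. For each possible size it queries
a minimal test set and submits at most one candidate.

\begin{algorithm}
\caption{Learning from minimal test sets}\label{alg}
\begin{algorithmic}[1]
\For{$r=1,2,\dots$}
  \State compute a finite $r$-test set $T\subseteq\Up$, minimal for inclusion
  \State ask a membership query on each word of $T$
  \If{some $\calM$ with at most $r$ states agrees with these answers}
    \State ask an equivalence query on one such $\calM$
    \If{the answer is positive} \Return $\calM$ \EndIf
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg} is effective. It learns a target of size at most $n$
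with at most $n$ equivalence queries and $nK^2\,\IS(2\kappa)$ membership
queries. Moreover, a learner that returns any member of $\calT_n$
consistent with $m$ random examples of a function in $\calT_n$ has
expected error at most $K^2\,\IS(2\kappa)/(m+1)$.
\end{proposition}

\section{Encoding word equations into transducers}

The witnesses of an independent system need not be hard to learn, as
one output may tell them all apart. We modify them so that their outputs
reveal only what we choose.

\begin{lemma}\label{lem:table}
Suppose that there is an independent system of $N+k$ equations over $k$
unknowns, where $N\geq1$. Then there are an alphabet $\Sigma$ with $k+1$
letters, morphisms $g_1,\dots,g_N\colon\Sigma^*\to\{0,1\}^*$ and words
$w_0\neq w_1$ with the following property. For every $c\in\{0,1\}^N$
there is $x_c\in\Sigma^*$ such that
\[
 g_j(x_c)=w_{c_j}\qquad\text{for all } j=1,\dots,N .
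\]
\end{lemma}

\begin{proof}[Sketch]
Concatenate one side of each equation. The witness $h_j$ only notices
which side of the $j$th equation was chosen. Hence one input word can
carry $N$ binary messages, of which $h_j$ outputs the $j$th, written in
a block code $\theta_j$. These codes differ. We make them all equal to
$\theta_1\circ\dots\circ\theta_N$: the codes before $\theta_j$ are
composed with $h_j$, and the codes after $\theta_j$ are applied in
advance to the $j$th message. The additional letter equalizes the
lengths.\qed
\end{proof}

\begin{example}
Take the equations $x=y$ and $z=t$. Let $h_1$ map $y$ to $1$, let $h_2$
map $t$ to $1$, and let all other images be $0$. The construction
extends $h_1$ to $g_1$ by $g_1(\$)=0^8$. The morphism $g_2$ maps $x,y,z$
to $0000$, maps $t$ to $0010$, and erases $\$$. We get $w_0=0^{16}$ and
$w_1=0010\,0^{12}$. Both morphisms send $xt\,yz\,xz\,xz\,\$$ to $w_1$.
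On $xz\,yz\,xz\,xz\,\$$, the first outputs $w_1$ and the second outputs
$w_0$.
\end{example}

Standard adversary arguments~\cite{MaassTuran} now apply.

\begin{proposition}\label{prop:lower}
Let $r\geq2$ and $d\geq1$ be integers with $r^d+k\leq\IS(k)$.
\begin{enumerate}
\item There is a finite $\Up$ over $k+1$ letters on which every student,
for some target of size one, asks $e$ equivalence queries and $q$
membership queries with $e+q/(r-1)\geq d$.
\item The same holds over two letters for targets of size at most $k+1$.
\item Every learner that uses at most $d/2$ random examples has expected
error at least $1/4$ for some distribution and some morphism over $k+1$
letters.
\end{enumerate}
\end{proposition}

Taking $r=2$ gives a quantitative form of the equivalence: whenever
$Q(1,k+1)$ is finite,
\[
 \IS(k)<k+2^{\,Q(1,k+1)+1}.
\]
The link is tighter for students that keep the guarantee of~\cite{BBPR}.
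If such a student uses at most $q$ membership queries on all targets of
size one over $k+1$ letters, then $d=2$ and $r=q+2$ give
$\IS(k)<k+(q+2)^2$.

\section{Instantaneous and cancelling outputs}

\paragraph{Instantaneous transducers.}
Append a fresh end marker to every final output. We call a transducer,
or its labelling, \emph{instantaneous} if, of the labels of two distinct
edges leaving the same state, neither is then a prefix of the other. The
input of such a transducer can be recovered letter by letter from its
output. Prefix codes are examples, and so are encoders that use a
different prefix code in each state.

\begin{theorem}\label{thm:inst}
Instantaneous transducers with at most $n$ states can be predicted with
$O(n^2s^5)$ mistakes on every sequence of inputs. Their restrictions to
$\Up$ can be learned with $O(n^2s^5)$ queries if $\Up$ is finite, and
with $O(Kn^2s^5)$ queries for every $\Up$.
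\end{theorem}

\begin{proof}[Sketch]
Fix a skeleton and consider all labellings consistent with the examples.
When two synchronized runs part, their outputs part at a position that
the student can see. All the labellings are therefore synchronized again
at that point. This cuts the runs into blocks, only polynomially many of
which are distinct as long as no new linear relation between lengths
appears.\qed
\end{proof}

The blocks are modelled on those used for the marked Post correspondence
problem~\cite{HHW}. Here they have to be common to a whole shrinking
family of morphisms.

\paragraph{Cancelling outputs.}
We now also allow labellings into the free group on $\Gamma$, the output
being the reduced product.

\begin{theorem}\label{thm:group}
\begin{enumerate}
\item On inputs of length at most $m$, transducers with at most $n$
states and outputs in a free monoid or a free group can be predicted
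with at most $\kappa\log(n+1)+4\kappa\log(4m+8)$ mistakes.
\item Consider outputs in the free group of rank two and six input
letters. For every $d\geq1$ there is a set $\Up$ of words of length at
most $2^{6d+1}$ on which targets of size one require $d$ queries.
Moreover, these one-state transducers are not PAC learnable.
\end{enumerate}
\end{theorem}

For free groups of rank at least two, fixed $n$ and fixed $s\geq6$, the
optimal number of queries on domains of words of length at most $m$ is
thus $\Theta(\log m)$ in the worst case. The upper bound treats outputs
as matrices, as the algebraic proofs of Ehrenfeucht's conjecture do, and
is an online analogue of the bounds of~\cite{GJ}. The lower bound shows
that any improvement for ordinary transducers must use the absence of
cancellation.

\section{Conclusion}

The number of states of a transducer bounds the number of queries, or of
examples, needed to learn it on an arbitrary domain exactly when the
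number of unknowns bounds the size of independent systems. Besides that
boundedness problem, two questions remain.
(1) Does Theorem~\ref{thm:inst} extend to all injective transducers?
(2) Does boundedness of independent systems also give a finite mistake
bound in online prediction, where the domain is not known in advance?

\clearpage
\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Proposition~\ref{prop:upper}, statement 1 implies statements 2 and~5.
Statement 2 implies 3 and 4, and statement 5 implies 6. If statement 1
fails, then $\IS(k)=\infty$ for some $k$. Proposition~\ref{prop:lower}
then applies with $r=2$ and every $d$. Its three parts refute statements
3, 4 and 6 respectively.\qed
\end{proof}

\section{Proofs of Lemma~\ref{lem:irr} and Proposition~\ref{prop:upper}}

\begin{proof}[of Lemma~\ref{lem:irr}]
Let $X$ be $n$-irredundant. For each $x\in X$ choose an ordered pair of
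transducers that differ on $x$ and agree on $X\setminus\{x\}$. Let
$X_{\alpha\beta}$ be the set of words whose pair has skeletons $\alpha$
and $\beta$. It suffices to show $|X_{\alpha\beta}|\leq\IS(2\kappa)$.

Suppose that some $x\in X_{\alpha\beta}$ is accepted by exactly one of
$\alpha$ and $\beta$. Then every pair with these skeletons differs on
$x$, so $X_{\alpha\beta}=\{x\}$. Otherwise every $x\in X_{\alpha\beta}$
is accepted by both, since its pair differs on it. Consider the
equations
\[
 \run_\alpha(x)=\run_\beta(x)\qquad(x\in X_{\alpha\beta})
\]
over the disjoint union of the two sets of edges. There are at most
$2\kappa$ unknowns. The two labellings chosen for $x$ together satisfy
every equation except that of $x$. Hence the system is independent.\qed
\end{proof}

We use two known facts. First, if transducers $\calM_1,\calM_2$ differ
on $\Up$, they differ on a word of $\Up$ of length at most
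$2(|\calM_1|\,|\calM_2|\,|\Aup|)^2$, where sizes count
states~\cite[appendix]{BBPR}. Second, it is decidable whether a finite
conjunction of word equations and inequations has a solution in
$\Gamma^*$. This is a standard consequence of Makanin's
theorem~\cite{Makanin}.

\begin{proof}[of Proposition~\ref{prop:upper}]
\emph{Effectiveness.} By the first fact, the words of $\Up$ of length at
most $2(r^2|\Aup|)^2$ form an $r$-test set $T$. A word $x$ can be
removed from a test set $T$ exactly when no two functions of $\calT_r$
agree on $T\setminus\{x\}$ and differ on $x$. The second fact decides
this, one pair of skeletons at a time. Removing words while possible
gives a minimal test set, which is therefore $r$-irredundant. To find
$\calM$ we try all skeletons and all labellings by $\varepsilon$ or by
factors of the answers. This suffices because edges unused on $T$ can be
labelled $\varepsilon$.

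\emph{Queries.} If round $n$ is reached, a candidate exists. It agrees
with the target on an $n$-test set, hence on $\Up$. So there are at most
$n$ rounds. Each has at most one equivalence query and, by
Lemma~\ref{lem:irr}, at most $K^2\,\IS(2\kappa)$ membership queries.

\emph{Random examples.} We use the leave-one-out argument
of~\cite{HLW}. Draw $x_0,\dots,x_m$ independently. Let $I$ be the set of
indices $i$ such that the learner, trained on the other $m$ examples,
errs on $x_i$. For $i\in I$, its hypothesis and the target differ on
$x_i$ and agree on all $x_j$ with $j\neq i$. Thus the words $x_i$ with
$i\in I$ are distinct and form an $n$-irredundant set. By symmetry the
expected error is $\mathbb E|I|/(m+1)$, and Lemma~\ref{lem:irr}
concludes.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:table}}

\begin{proof}
Let $(u_i=v_i)_i$ be the system, over unknowns $\Xi$, with witnesses
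$h_i\colon\Xi^*\to\{0,1\}^*$.

\emph{Equal lengths.} Let $d_i\in\mathbb Z^\Xi$ count the occurrences of
each unknown in $u_i$ minus those in $v_i$, and let
$\ell_j=(|h_j(\xi)|)_{\xi\in\Xi}$. Then
$\langle d_i,\ell_j\rangle=|h_j(u_i)|-|h_j(v_i)|$, which is zero for
$i\neq j$. The vectors $d_i$ with $\langle d_i,\ell_i\rangle\neq0$ are
linearly independent, since pairing a linear relation with $\ell_i$
shows that its $i$th coefficient vanishes. So there are at most $k$ of
them. We keep $N$ of the other equations and number them $1,\dots,N$.
Now $h_j(u_j)$ and $h_j(v_j)$ are distinct words of the same length.

\emph{Carrying $N$ messages.} For $b\in\{0,1\}^N$ let
$U_b=t_1\cdots t_N$, where $t_i=u_i$ if $b_i=0$ and $t_i=v_i$ if
$b_i=1$. The word $h_j(U_b)$ depends only on $b_j$. Call it
$\theta_j(b_j)$. The words $\theta_j(0)$ and $\theta_j(1)$ are obtained
by placing $h_j(u_j)$ and $h_j(v_j)$ in the same context. They are
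therefore distinct and have a common length $m_j\geq1$. So $\theta_j$
extends to an injective morphism $\{0,1\}^*\to\{0,1\}^*$ that multiplies
lengths by $m_j$.

Put $L_j=m_1\cdots m_j$ and $L=L_N$. Given words
$y_1,\dots,y_N\in\{0,1\}^L$, let $b(p)\in\{0,1\}^N$ list their $p$th
letters, and put $U(y_1,\dots,y_N)=U_{b(1)}\cdots U_{b(L)}$. Then
\begin{equation}\label{eq:mux}
 h_j\bigl(U(y_1,\dots,y_N)\bigr)=\theta_j(y_j)\qquad\text{for all }j.
\end{equation}

\emph{A common code.} Let $\rho=\theta_1\circ\dots\circ\theta_N$ and
$\Sigma=\Xi\uplus\{\$\}$. An empty composition is the identity. Define
\[
 g_j(\xi)=(\theta_1\circ\dots\circ\theta_{j-1})(h_j(\xi))
 \quad(\xi\in\Xi),\qquad g_j(\$)=\rho(0^{L-L_j}).
\]
Put $w_0=\rho(0^L)$ and $w_1=\rho(10^{L-1})$. These words differ because
$\rho$ is injective. Given $c\in\{0,1\}^N$, let
\[
 y_j=(\theta_{j+1}\circ\dots\circ\theta_N)(c_j\,0^{L_j-1}).
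\]
Each $y_j$ has length $L_j\,m_{j+1}\cdots m_N=L$, so we may put
$x_c=U(y_1,\dots,y_N)\,\$$. By~\eqref{eq:mux},
\[
 g_j(x_c)=(\theta_1\circ\dots\circ\theta_j)(y_j)\;\rho(0^{L-L_j})
 =\rho(c_j\,0^{L_j-1})\,\rho(0^{L-L_j})=w_{c_j},
\]
as required.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Apply Lemma~\ref{lem:table} with $N=r^d$, and index the morphisms by the
tuples $t\in\{1,\dots,r\}^d$. For $1\leq i\leq d$ and $1\leq a\leq r$,
the lemma gives a word $x_{i,a}$ such that $g_t(x_{i,a})$ is $w_1$ if
$t_i=a$ and $w_0$ otherwise. These words are pairwise distinct. Let
$\Up$ be the set of all of them. The $g_t$ have distinct restrictions to
$\Up$.

\emph{Part 1.} The teacher maintains nonempty sets $C_1,\dots,C_d$,
initially all equal to $\{1,\dots,r\}$. Every $g_t$ with
$t\in C_1\times\dots\times C_d$ will be consistent with its answers.
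\begin{itemize}
\item On a membership query $x_{i,a}$, it answers $w_1$ if $C_i=\{a\}$.
Otherwise it answers $w_0$ and removes $a$ from $C_i$.
\item On an equivalence query, it picks $i$ and distinct $a,a'\in C_i$.
The choices $t_i=a$ and $t_i=a'$ give different outputs on $x_{i,a}$, so
one of them contradicts the hypothesis. It reduces $C_i$ to that choice
and returns $x_{i,a}$.
\end{itemize}
The teacher continues until all the $C_i$ are singletons, and a correct
student cannot stop earlier. Making one set a singleton takes an
equivalence query or at least $r-1$ membership queries, and each query
affects at most one set. Hence $e+q/(r-1)\geq d$.

\emph{Part 2.} Encode the $i$th letter of $\Sigma$ as $0^{i-1}1$. On
encoded words, a morphism is computed by a transducer with $k+1$ states
that counts zeros and, on reading $1$, writes the image of the letter
and resets. Apply the same teacher to the encoding of $\Up$.

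\emph{Part 3.} Since $2^d\leq r^d$, we may assume $r=2$. Take the
uniform distribution on $x_{1,1},\dots,x_{d,1}$ and choose $t$
uniformly. The $d$ outputs are independent and uniform in $\{w_0,w_1\}$.
With probability at least $1/2$ the fresh input is not in the sample,
and the learner then errs with probability at least $1/2$. So the
expected error is at least $1/4$ for some $t$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:inst}}

Throughout, final labels and outputs include the end marker. A
\emph{fork} of a skeleton is a set of two distinct edges leaving the
same state. There are at most $F=ns(s+1)/2$ forks. Put
\[
 B=(\kappa+F+1)\bigl((2F+1)(s+1)+1\bigr)=O(n^2s^5).
\]

\begin{lemma}\label{lem:chain}
Fix a skeleton, accepting runs $\pi_1,\dots,\pi_t$ and words
$y_1,\dots,y_t$. Let $V_i$ be the set of instantaneous labellings $g$
with $g(\pi_l)=y_l$ for all $l\leq i$. If
$V_0\supsetneq V_1\supsetneq\dots\supsetneq V_t\neq\emptyset$, then
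$t<B$.
\end{lemma}

\begin{proof}
For a fork $\varphi=\{e,e'\}$, let $z_\varphi(g)$ be the longest common
prefix of $g(e)$ and $g(e')$. Let $\lambda(g)$ be the vector of all the
lengths $|g(e)|$ and $|z_\varphi(g)|$. It has at most $\kappa+F$
coordinates. The affine hulls of the sets $\lambda(V_i)$ are nonempty
and nested. So $\{0,\dots,t\}$ splits into at most $\kappa+F+1$
intervals on which the hull is constant. Fix such an interval
$[i_0,i_1]$. It suffices to prove
\[
 i_1-i_0\leq(2F+1)(s+1).
\]
Call a linear function of $\lambda(g)$ \emph{steady} if it is constant
on $V_{i_1}$. Since the hulls coincide, it is then constant on
$V_{i_0}$. From now on we only consider the runs $\pi_i$ with
$i\leq i_1$. For each of them, $|g(\pi_i)|$ is steady.

\emph{Cuts and blocks.} Let $\pi=p\,e\,q$ be a run, with $e$ an edge.
This occurrence of $e$ is a \emph{cut} if $|g(p)|+|z_\varphi(g)|$ is
steady for some fork $\varphi$ containing $e$. Its \emph{type} is
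$(e,\varphi)$, for the first such $\varphi$ in a fixed order. The
initial edge is also a cut, of type $(\iota,\emptyset)$, where
$z_\emptyset(g)=\varepsilon$. There are at most $2F+1$ types.

A \emph{block} is either a factor $e\,u\,f$ from one cut to the next,
recorded with their types $(e,\varphi)$ and $(f,\psi)$, or the suffix
$e\,u$ starting at the last cut, recorded with its type $(e,\varphi)$.
Its \emph{value} under $g$ is, respectively,
\[
 z_\varphi(g)^{-1}\,g(eu)\,z_\psi(g)
 \qquad\text{or}\qquad z_\varphi(g)^{-1}\,g(eu).
\]
This is a word, because $z_\varphi(g)$ is a prefix of $g(e)$. Its length
is steady, and $g(\pi)$ is the concatenation of the values of the blocks
of $\pi$.

\emph{There are few blocks.} Take two cuts of the same type
$(e,\varphi)$, in runs $\pi=p\,e\,q$ and $\pi'=p'e\,q'$. Then
$|g(p)|-|g(p')|$ is steady. So along the longest common prefix $u$ of
$q$ and $q'$, the two runs have the same cuts with the same types. If
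$q=q'$, or if $u$ contains a cut, the two blocks starting at our cuts
are equal.

Otherwise $q$ and $q'$ begin with $uf$ and $uf'$, where $\psi=\{f,f'\}$
is a fork. Here we use that final edges occur only at the ends of runs,
so neither of $q,q'$ is a proper prefix of the other. For
$g\in V_{i_1}$, the word $z_\varphi(g)^{-1}g(eq)$ is obtained from the
fixed word $g(\pi)$ by deleting a fixed number of initial letters. So it
does not depend on $g$. Neither does $z_\varphi(g)^{-1}g(eq')$. Since
$g$ is instantaneous, the longest common prefix of these two words is
\[
 z_\varphi(g)^{-1}\,g(eu)\,z_\psi(g).
\]
Its length is therefore steady. Adding $|g(p)|+|z_\varphi(g)|$ shows
that $|g(peu)|+|z_\psi(g)|$ is steady. Thus $f$ is a cut of $\pi$, and
likewise $f'$ is a cut of $\pi'$. The two blocks are $euf$ and $euf'$.

We have shown that two distinct blocks with the same starting type agree
except in their last edges, which are distinct and leave the same state.
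So there are at most $s+1$ blocks for each starting type, and at most
$(2F+1)(s+1)$ in all.

\emph{Each example brings a new block.} Let $i_0<i\leq i_1$. Choose
$g\in V_{i-1}\setminus V_i$ and $h\in V_t$. Both belong to $V_{i_0}$, so
each block has values of the same length under $g$ and $h$. As $g$ and
$h$ agree on $\pi_1,\dots,\pi_{i-1}$, they agree on all blocks of these
runs. They disagree on $\pi_i$, so $\pi_i$ has a block that occurs in no
earlier run. The bound on $i_1-i_0$ follows.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:inst}]
We combine one expert for each skeleton by weighted majority~\cite{LW}.
An expert predicts with an instantaneous labelling of its skeleton that
is consistent with all past examples, and predicts $\bot$ if there is
none. The expert of the true skeleton never errs on a rejected input.
Each of its mistakes strictly shrinks its set of consistent labellings,
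which never becomes empty. Applying Lemma~\ref{lem:chain} to the rounds
in which this set shrinks, we see that it makes fewer than $B$ mistakes.

Give each expert weight one. Predict the answer with the largest total
weight and, after a mistake, halve the weights of the experts that were
wrong. They hold at least half of the weight, so the total is multiplied
by at most $3/4$. After $\mu$ mistakes, $2^{-B}\leq K(3/4)^\mu$. Hence
$\mu\leq3(B+\log K)=O(n^2s^5)$. This also gives the query bound for
finite $\Up$.

For arbitrary $\Up$, repeatedly propose an instantaneous $n$-state
transducer that is consistent with all answers, and ask a membership
query on the counterexample. Each failure strictly shrinks the set of
consistent labellings of the proposed skeleton, possibly to the empty
set. By Lemma~\ref{lem:chain}, each skeleton fails at most $B$ times. So
$2KB+1$ queries suffice.\qed
\end{proof}

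\section{Proof of Theorem~\ref{thm:group}}

We use B\'ezout's inequality in the following form~\cite{Heintz}. Let
$Z$ be an irreducible complex affine variety, and let $f$ be a
polynomial of degree at most $D$ that is not constant on $Z$. Then the
irreducible components of $Z\cap\{f=0\}$ have dimension less than
$\dim Z$, and their degrees sum to at most $D\deg Z$.

\begin{proof}[of part 1]
Embed the free group on $\Gamma$, and with it $\Gamma^*$, in
$\mathrm{SL}_2(\mathbb Z)$. A labelling becomes a point of
$\mathbb C^{4\kappa}$. If $\alpha$ accepts $x$, the output on $x$ is
given by a polynomial map
$P_{\alpha,x}\colon\mathbb C^{4\kappa}\to\mathbb C^4$ of degree at most
$D=m+2$. Otherwise let $P_{\alpha,x}$ be the constant $\bot$.

The learner keeps a finite list of pairs $(\alpha,Z)$ with $Z$
irreducible, one of which contains the target. Initially the list has
the $K$ pairs $(\alpha,\mathbb C^{4\kappa})$. A pair has weight
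$(4D)^{\dim Z}\deg Z$. On input $x$, a pair votes for the value of
$P_{\alpha,x}$ if this map is constant on $Z$, and abstains otherwise.
The learner predicts an output, possibly $\bot$, with the largest weight
of votes. After a mistake with correct answer $y$, it updates the list
as follows.
\begin{itemize}
\item It deletes the voters that did not vote for $y$. At most half of
the weight of the voters remains.
\item If $y=\bot$, it deletes the abstaining pairs. Otherwise, for each
of them, it picks a coordinate of $P_{\alpha,x}$ that is not constant on
$Z$. It replaces $Z$ by the components of the set on which this
coordinate equals that of $y$. By B\'ezout's inequality, at most a
quarter of the weight remains.
\end{itemize}
The target stays in the list, so the total weight stays at least one. It
starts at $K(4D)^{4\kappa}$ and is at least halved by each mistake. The
bound follows.\qed
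\end{proof}

The lower bound uses the classical fact that an iterated commutator is
trivial as soon as one of its entries is; see for
instance~\cite{Demaine}.

\begin{proof}[of part 2]
Let $G$ be the free group on $a,b$. The input letters are $a,b,z$ and
their formal inverses. Let $N=2^d$. For $1\leq j\leq N$, let $g_j$ fix
$a$ and $b$, map $z$ to $a^j$, and respect inverses.

For all $u,v\in G\setminus\{1\}$ there is $\gamma\in\{1,a,b\}$ with
$[u,\gamma v\gamma^{-1}]\neq1$. Otherwise $v$, $ava^{-1}$ and $bvb^{-1}$
would all lie in the centralizer of $u$. That subgroup is cyclic and
malnormal, so it would contain both $a$ and $b$, which is impossible.

Take a full binary tree of depth at most $2d$ whose leaves are the
ordered pairs $(j,l)$ with $j\neq l$. Label the leaf $(j,l)$ by
$a^ja^{-l}$. Label a node with children $u,v$ by
$[u,\gamma v\gamma^{-1}]$, with $\gamma$ chosen to make it nontrivial.
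The root is an expression with some value $w\neq1$.

Let $u_j$ be the input word obtained from this expression by replacing
each leaf $(j,l)$, for this $j$ and all $l\neq j$, by $za^{-l}$. Then
$g_j(u_j)=w$. For $l\neq j$, the morphism $g_l$ makes the leaf $(j,l)$
trivial, so $g_l(u_j)=1$. Hence, for $c\in\{0,1\}^N$, the concatenation
$x_c$ of the words $u_j$ with $c_j=1$ satisfies $g_j(x_c)=w^{c_j}$ for
all $j$.

This is the conclusion of Lemma~\ref{lem:table}, with $w_0=1$ and
$w_1=w$. The arguments of Appendix~\ref{app:lower} use nothing else.
With $r=2$ they show that $d$ queries are needed, and that $d/2$
examples leave expected error at least $1/4$. Since $d$ is arbitrary,
the class is not PAC learnable.

It remains to bound the lengths. A leaf has length at most $2N$. If both
children have length at most $\ell$, their parent has length at most
$4\ell+4\leq4(\ell+2)-2$. So $|u_j|\leq4^{2d}(2N+2)$. Each word of $\Up$
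is a concatenation of $N/2$ words $u_j$, and so has length at most
$N^5(N+1)\leq2^{6d+1}$.\qed
\end{proof}

\end{document}
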